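# A Sharp Threshold for Classification with Low Rank and Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction from examples that lie in an unknown $r$-dimensional subspace of $\mathbb R^d$ and have attributes removed by an adversary. Suppose the observed attributes always keep a $\lambda^2$ fraction of the squared norm of every vector in the subspace. Hazan, Livni and Mansour showed that one can then compete with the best linear classifier on the complete data, at cost $d^{O(\log 1/\epsilon)}$. We show that this problem has a sharp threshold at $\lambda^2=1/2$. Above it, $\tilde O(r^3/\epsilon^2)$ examples suffice for every $d$, and for fixed rank the running time is linear in the size of the sample. Below it, the sample size must grow with $d$, and statistical query algorithms need cost $d^{\Omega(r)}$. The upper bound rests on an exact imputation theorem: above the threshold, the exponentially many patterns of missing data can be reduced, without error, to a number of patterns that depends only on $r$ and $\lambda$.

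## 1 Introduction

Patient records and rating tables are wide, and few of their rows are complete. Which entries are absent usually depends on the row itself, in ways that are hard to model. Low rank offers a way around this. If a few hidden factors explain every row, then a modest number of observed entries determines the rest, and the width of the table should not matter.

Hazan, Livni and Mansour [10], HLM below, gave a worst-case model of this situation. An example is a triple $(x,o,y)$, and the learner sees the label $y$ and the entries of $x$ indexed by $o$. The vectors $x$ lie in an unknown subspace $E\subseteq\mathbb R^d$ of dimension $r$. Writing $P_o$ for the projection onto the observed attributes, the set $o$ is restricted only by
$$\|P_o v\|\ge\lambda\|v\|\qquad\text{for all } v\in E. \tag{1}$$
Thus a $\lambda^2$ fraction of the energy, or squared norm, is always visible.

HLM showed that a kernel method competes with the best linear classifier on the complete data, without ever finding $E$. For fixed $\lambda$ its cost is $d^{O(\log 1/\epsilon)}$. The rank does not appear in this bound, and the ambient dimension appears with a growing exponent. This leaves open whether low rank does what it is meant to do, which is to make the difficulty depend on $r$ instead of $d$.

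**Our main result is that it does when more than half of the energy is visible, and does not when less than half is.** For $\lambda^2>1/2$ we give a learner whose sample size is polynomial in $r$ and independent of $d$, and whose running time is linear in $d$. For every $\lambda^2<1/2$ we show that the sample size grows with $d$, and that the statistical query cost is $d^{\Omega(r)}$.

The positive result comes from a statement that does not mention labels. We give an online algorithm that, on all but a bounded number of examples, outputs the *true* values of a set of attributes that determines $x$. These sets come from a list of bounded length. Both bounds are independent of $d$ and of the number of examples. The incomplete table therefore becomes a bounded number of complete tables, on which one can run any learner, linear or not. The resulting predictor is unaffected if the missing entries are chosen differently at test time.

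**Previous work.** Statistical treatments of missing data usually model the mechanism that removes entries. Even for Gaussian data the best predictor is a different linear function on each of the $2^d$ patterns, and Le Morvan et al. [14] approximate it by a Neumann series similar to that of HLM. Kou, Wang and Meka [13] study halfspaces under independent erasures, without a low rank assumption. Globerson and Roweis [7] study adversarial deletions at test time.

Matrix completion is tractable for incoherent matrices with randomly placed observations [4]. In the worst case it is NP-hard at rank three [17], and it remains hard under strong relaxations [8]. Deterministic conditions for completing generic matrices are given in [18].

The closest work after HLM is that of Liu, Liu, Yuan and Wang [16], whose relative condition number is the quantity $\lambda^2$. They impose (1) on *both* the row space and the column space of the data matrix. They prove that nuclear norm minimization recovers the matrix when $\lambda^2>3/4$, and that the true matrix is a local minimum of a factored objective when $\lambda^2>1/2$. Like HLM, we assume nothing about the column space. The matrix is then not identifiable, even when $\lambda$ is close to $1$.

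Several ingredients below are borrowed. Learning with a bounded number of abstentions follows Li, Littman and Walsh [15]. Passing to a subspace that holds many points is a standard step, as in Forster decompositions [5]. We count abstentions by the triangular criterion of the polynomial method [1]. The sample bound combines leverage score sampling [19] with the counting of sign patterns [6, 22]. The lower bounds encode a parity in the manner of a span program [11] and then apply the usual Fourier argument [3, 12].

**Does the threshold come from matrix completion?** If two observed sets each hold more than half of the energy, their intersection holds some of it. Any two examples can therefore be compared. This already gives a nearest neighbor rule that does not depend on $d$, but that rule needs on the order of $(1/\epsilon)^r$ cells. Doing better requires linear relations among the examples, and three examples need not share enough attributes to reveal one. Consider
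$$\begin{pmatrix}1&0&*&0&0\\0&1&0&*&0\\-1&-1&0&0&*\end{pmatrix}.$$
Replacing each $*$ by $0$ gives rank two, and the rows sum to zero. Replacing each $*$ by $1/20$ gives rank three. Both completions satisfy (1) with $\lambda^2=3/5$. A linear classifier can give all three rows a positive score in the second completion, but not in the first. Further copies of these rows will never separate the two cases. So classifying a completion of least rank fails even above the threshold, and the learner must decide which apparent relations it can trust.

## 2 Problem Setup and Main Result

For $x\in\mathbb R^d$ and $o\subseteq[d]$, let $x_o$ be $x$ with the entries outside $o$ replaced by $*$. Triples $(x,o,y)$ are drawn independently from a distribution $D$, and the learner receives $(x_o,y)$. The labels are arbitrary, and $o$ may depend on $x$ and $y$. An algorithm *learns to accuracy $\epsilon$* under a loss $\ell$ if its output $h$ satisfies
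$$\mathbb E\,\ell(h(x_o),y)\le\min_{\|w\|\le1}\mathbb E\,\ell(w\cdot x,y)+\epsilon,$$
where the left side also averages over the sample and the algorithm's coins.

We use two assumptions, defined in Section 3.2. The first is the *$\lambda$-regularity* of HLM, which is (1). The second is *$\mu$-overlap*, which asks that (1) hold with constant $\mu$ for the intersection of any two observed sets. When $\lambda^2>1/2$, the first implies the second with $\mu^2=2\lambda^2-1$.

A statistical query (SQ) algorithm [12] asks for expectations of functions $\psi(x_o,y)\in[-1,1]$ and receives them up to an adversarial error $\xi$. If it makes $q$ queries, its *cost* is $q/\xi^2$.

### 2.1 Main Result

**Theorem 1 (Main Result).** *Consider $\lambda$-regular distributions of rank $r$ on $\mathbb R^d$.*

1. *Let $\lambda^2=\frac12+\gamma$ with $\gamma>0$, let $\ell$ be convex and $L$-Lipschitz, and let $\epsilon\le L$. There is an algorithm that learns to accuracy $\epsilon$ from*
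$$m=O\!\left(\frac{r^3L^2}{\gamma^4\epsilon^2}\log^2\frac{rL}{\gamma\epsilon}\right)$$
*examples. Training and prediction take at most $f(r,\lambda)\cdot dm$ operations, for some function $f$.*

2. *Let $\lambda^2<\frac12$ and let $\ell$ be the hinge loss. There are constants $\tau,C>0$, depending only on $\lambda$, for which the following hold. At rank $2$ and accuracy $\tau/4$, every algorithm needs $\Omega(\log d)$ examples. For $r\ge2$ and $d\ge Cr^2$, every SQ algorithm with accuracy $\tau^{r-1}/4$ has cost at least $d^{(r-1)/2}$.*

The statistical half of the threshold is unconditional. The computational half extends from SQ algorithms to all algorithms if noisy sparse parities are hard. Under the same assumption, $f$ cannot be a polynomial in $r$ for any $\lambda<1$ (Theorem 4).

The function $f$ that accompanies this sample size is enormous. The next theorem, which is the core of the paper, has an explicit algorithm and explicit constants. Let
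$$\Gamma=(2r)^{4r}\,(2/\mu^2)^{8r^2(r+1)}=(2/\mu)^{O(r^3)}.$$

**Theorem 2 (Exact imputation).** *Algorithm 1 reads any $\mu$-overlapping sequence $x^t_{o^t}$ of rank $r$, one example at a time, and builds a list of at most $\Gamma$ sets $J_1,J_2,\ldots\subseteq[d]$ such that:*

1. *Each set satisfies $\|P_{J_j}v\|\ge\frac{\mu}{\sqrt2}\|v\|$ for all $v\in E$.*
2. *In each round the algorithm either abstains, or outputs an index $j$ and the true vector $P_{J_j}x^t$.*
3. *It abstains at most $\sqrt\Gamma$ times.*

*The algorithm is deterministic and takes $\Gamma^{O(r)}d$ operations per round.*

Overlap can hold when most entries are missing. Suppose the projection onto $E$ has diagonal entries $O(r/d)$, and each attribute is kept independently with probability $p$. By Claim 2, $T$ examples are $(p/\sqrt2)$-overlapping with high probability once $p^2d\gg r\log(rT)$. At fixed rank, $\Gamma$ is then polynomial in $1/p$.

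### 2.2 Regret minimization through exact imputation

A *chart* is a pair $(J,F)$, where $J\subseteq[d]$ and $F$ is a subspace of vectors supported on $J$. The chart *covers* $x_o$ if some $g\in F$ agrees with $x$ on $J\cap o$. Our algorithm collects charts, using a subroutine given in Section 4.1.

> **Algorithm 1: ATLAS.** Input: $r,\mu$. Start with an empty list of charts and an empty buffer $U$. On receiving $x^t_{o^t}$:
>
> 1. If some chart covers the example, let $(J_j,F_j)$ be the first such chart. Output $j$ and the vector $g\in F_j$ that agrees with the example.
> 2. Otherwise abstain, add the example to $U$, and set $G\leftarrow U$. While $G\ne\emptyset$, run Algorithm 2 on $G$, append the chart it returns to the list, and remove from $G$ the examples it returns.

To predict, we run a separate learner on each chart and give it the vectors $g$.

**Theorem 3.** *Let $(x^t,o^t,y_t)_{t\le T}$ be any $\mu$-overlapping sequence of rank $r$.*

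1. *For a convex $L$-Lipschitz loss, Algorithm 1 with online gradient descent on each chart makes predictions $\hat y_t$ with*
$$\sum_t\ell(\hat y_t,y_t)-\min_{\|w\|\le1}\sum_t\ell(w\cdot x^t,y_t)\le\frac{6L}{\mu^2}\sqrt{\Gamma T}.$$
2. *Let $\mathcal H$ be any class of functions on $\mathbb R^d$, and let $\ell$ take values in $[0,1]$. Suppose a learner for complete data of rank $r$ and norm at most $1/\mu$ has regret at most $R(T)$ against $\{h\circ A: h\in\mathcal H,\ A\text{ linear},\ \|A\|\le\sqrt2/\mu\}$, where $R\ge0$ is concave. Running it on each chart gives regret at most $\sqrt\Gamma+\Gamma R(T/\Gamma)$ against the best $h\in\mathcal H$ applied to the complete data.*

Part 2 applies to classes such as polynomials and neural networks with no polynomial approximation step. We record two further consequences.

**Corollary 1 (Missing data at test time).** *Let $\lambda^2>1/2$ and $\mu^2=2\lambda^2-1$, and let $\ell$ be convex and $L$-Lipschitz. From $m=\lceil36\Gamma L^2/(\mu^4\epsilon^2)\rceil$ examples, in $\Gamma^{O(r)}dm$ operations, one can learn to accuracy $\epsilon$ with a predictor satisfying $h(x_o)=h(x_{o'})$ for all $x\in E$ and all $\lambda$-regular $o,o'$. The guarantee therefore holds even if an adversary who sees $h$, $x$ and $y$ chooses the $\lambda$-regular set observed at test time. For $\lambda^2\le1/2$ no algorithm has this guarantee, even with $d=2$.*

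**Corollary 2 (Completion).** *For fixed $r$ and $\mu$, a partial matrix whose rows form a $\mu$-overlapping sequence of rank $r$ can be completed to a matrix of rank at most $r$ in polynomial time.*

## 3 Preliminaries and Notations

### 3.1 Notations

We view $P_o$ as a $d\times d$ coordinate projection. Norms are Euclidean or operator norms, and $\succeq$ is the semidefinite order. A set $G$ of examples is a set of indices $t$. We write $G_i=\{t\in G:i\in o^t\}$ and $\operatorname{rk}(G)=\dim\operatorname{span}\{x^t:t\in G\}$. The learner cannot compute $\operatorname{rk}(G)$.

Running times count exact real arithmetic operations, comparisons, and evaluations of $\ell$ and its subgradient. The algorithms are given $r$ and $\lambda$ (or $\mu$). We assume $\mathbb E|\ell(0,y)|<\infty$.

### 3.2 Model Assumptions

Fix a subspace $E\subseteq\mathbb R^d$ of dimension at most $r$, where $r\ge1$, and let $\lambda,\mu\in(0,1]$.

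**Definition 1 (Regularity, after HLM).** A set $o$ is *$\lambda$-regular* if it satisfies (1). A distribution is *$\lambda$-regular of rank $r$* if, almost surely, $x\in E$, $\|P_ox\|\le1$ and $o$ is $\lambda$-regular.

**Definition 2 (Overlap).** A family $\mathcal O$ of sets is *$\mu$-overlapping* if $o\cap o'$ is $\mu$-regular for all $o,o'\in\mathcal O$, including $o=o'$. A sequence is *$\mu$-overlapping of rank $r$* if every $x^t$ lies in $E$, $\|P_{o^t}x^t\|\le1$, and all the sets $o^t$ belong to one such family.

Since $P_{o\cap o'}\succeq P_o+P_{o'}-I$, the family of all $\lambda$-regular sets is $\sqrt{2\lambda^2-1}$-overlapping when $\lambda^2>1/2$.

## 4 Learning on the two sides of the threshold

Fix a $\mu$-overlapping family $\mathcal O$ that contains the observed sets of all examples, and put
$$\eta=\mu^2/2,\qquad\theta=\eta^{r+1},\qquad\alpha=\theta^{2r}.$$

**Definition 3.** A chart $(J,F)$ is *valid* if $F\subseteq P_JE$ and $J\cap o$ is $\sqrt\eta$-regular for every $o\in\mathcal O$. Its *domain* is the subspace $\{v\in E:P_Jv\in F\}$.

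**Lemma 1.** *Let $(J,F)$ be valid, $x\in E$ and $o\in\mathcal O$. The chart covers $x_o$ if and only if $x$ is in its domain. In that case the only $g\in F$ that agrees with $x$ on $J\cap o$ is $P_Jx$.*

Overlap enters the construction of charts through the next lemma. It says that the attributes frequent in any group of examples overlap with every observed set.

**Lemma 2.** *Let $H$ be a nonempty set of examples and $I=\{i:|H_i|\ge\eta|H|\}$. Then $I\cap o$ is $\sqrt\eta$-regular for every $o\in\mathcal O$.*

### 4.1 Finding a valid chart

The subroutine maintains a group $G$ of examples and a set $S$ of attributes observed in all of them.

> **Algorithm 2.** Input: a nonempty set $G$ of examples. Set $S\leftarrow\emptyset$. Throughout, let $\phi_t=P_Sx^t$ and $\Phi=\operatorname{span}\{\phi_t:t\in G\}$. Repeat until neither step applies:
>
> (a) If a proper subspace of $\Phi$ contains $\phi_t$ for at least $\theta|G|$ examples, replace $G$ by these examples.
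>
> (b) Otherwise, if some attribute $i$ has $|G_i|\ge\theta|G|$ and $x^t_i$ is not a linear function of $\phi_t$ on $G_i$, set $G\leftarrow G_i$ and add $i$ to $S$.
>
> Let $J=\{i:|G_i|\ge\theta|G|\}$. For $i\in J$, let $b_i$ be a linear functional on $\Phi$ with $x_i^t=b_i(\phi_t)$ on $G_i$. Let $B:\Phi\to\mathbb R^d$ have coordinates $b_i$ on $J$ and zero elsewhere. Return $G$ and the chart $(J,B\Phi)$.

**Lemma 3.** *Algorithm 2 stops after at most $2r$ steps and returns at least an $\alpha$ fraction of its input.*

Step (b) alone produces a linear model that fits the observed entries, and the example in the introduction shows that such a model can be wrong. The main point is that step (a) rules this out.

**Lemma 4.** *The chart returned by Algorithm 2 is valid, and its domain contains $x^t$ for every returned example $t$.*

The proof finds a subgroup, unknown to the algorithm, on which the fitted model must be correct. Step (a) ensures that this subgroup spans $\Phi$, and Lemma 2 carries the model over to the rest of $G$.

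### 4.2 Counting the consistent completions

For the sample bound we show that, above the threshold, the completions consistent with a sample allow few different predictions.

Take $n$ examples from a $\lambda$-regular distribution of rank $r$. The *type* of attribute $i$ is the set $\{t:i\in o^t\}\subseteq[n]$. For $\pi\subseteq[n]$ and $t,t'\in\pi$, let $Y_\pi(t,t')$ be the sum of $x_i^tx_i^{t'}$ over the attributes of type $\pi$. These numbers are observed. Consider the following system in unknown $r\times r$ matrices $Q_\pi\succeq0$ and vectors $z_t\in\mathbb R^r$:
$$\sum_\pi Q_\pi=I,\qquad\sum_{\pi\ni t}Q_\pi\succeq\lambda^2I\quad(t\in[n]),\qquad z_t^\top Q_\pi z_{t'}=Y_\pi(t,t')\quad(t,t'\in\pi). \tag{2}$$
Let $\mathcal V$ be the set of vectors $(w\cdot z_t)_{t\le n}$, taken over all solutions of (2) and all $w\in\mathbb R^r$ with $\|w\|\le1$. Let $\mathcal V_\epsilon$ be obtained by rounding every coordinate down to a multiple of $\epsilon$.

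**Lemma 5.** *The set $\mathcal V$ contains $(w\cdot x^t)_{t\le n}$ for every $w\in\mathbb R^d$ with $\|w\|\le1$. If $\lambda^2=\frac12+\gamma$ with $\gamma>0$, and $\epsilon\le1/2$, then $\mathcal V\subseteq[-\sqrt2,\sqrt2]^n$ and*
$$\log|\mathcal V_\epsilon|=O\big(r^3\gamma^{-4}\log^2(nr/\epsilon)\big).$$

### 4.3 Hard instances

For $a\in\{\pm1\}^n$ and $K\subseteq[n]$, write $\chi_K(a)=\prod_{l\in K}a_l$. One construction gives all the lower bounds in Theorems 1 and 4.

**Lemma 6.** *Let $c\ge1$ be an integer and $\lambda^2<1-2^{-c}$. There is $\tau=\tau(\lambda,c)\in(0,1)$ with the following property. For $n\ge k\ge c$, put*
$$n_0=\sum_{j<c}\binom nj,\qquad d=n_0+2^c\binom nc,\qquad r=n_0+\binom kc.$$
*For every $K\subseteq[n]$ of size $k$ there are a subspace $E\subseteq\mathbb R^d$ of dimension at most $r$, a unit vector $w$, a number $\rho\in[\tau^{ck}/\sqrt{n_0},1]$, and pairs $(x(a),o(a))$ for $a\in\{\pm1\}^n$, such that:*

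1. *$x(a)\in E$, $\|P_{o(a)}x(a)\|=1$, and $o(a)$ is $\lambda$-regular;*
2. *$w\cdot x(a)=\rho\chi_K(a)$;*
3. *the incomplete vector $x(a)_{o(a)}$ does not depend on $K$, and can be computed from $a$ in time $O(cd)$.*

For $c=1$ the rank is $k+1$, whatever the value of $n$. This case is available exactly when $\lambda^2<1/2$.

The *noisy parity problem* is to distinguish uniformly random pairs $(a,y)$ from pairs in which $y$ equals $\chi_K(a)$ with probability $3/4$, for an unknown $K$ of size $k$. The best known algorithms take time $n^{\Omega(k)}$ for fixed $k$ (see [21]). The *noisy parity assumption* is that no algorithm takes time $g(k)n^{O(1)}$, for any function $g$.

**Theorem 4.** *Consider $\lambda$-regular distributions and the hinge loss.*

1. *Fix $\lambda<1$. If an SQ algorithm has cost $f(r)(d/\epsilon)^{O(1)}$ with $f$ nondecreasing, then $f(r)\ge2^{r^{\Omega(1)}}$ for large $r$.*
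2. *Under the noisy parity assumption, no algorithm trains and predicts in time $(d/\epsilon)^{O(1)}$ for any fixed $\lambda<1$, and none does so in time $f(r,\epsilon)d^{O(1)}$ for any fixed $\lambda^2<1/2$.*

## 5 Discussion and future work

We have located the point at which low rank removes the ambient dimension from worst-case learning with missing data. Above it, the missing entries may still be unidentifiable, but enough of them can be recovered exactly to reduce the problem to complete data.

Three questions remain. First, Corollary 1 settles the boundary case $\lambda^2=1/2$ when the observed sets may change at test time, but Theorem 1 leaves it open otherwise. Second, the dependence on the rank is not tight. Our explicit algorithm pays $2^{O(r^4)}$ in time at fixed $\lambda$, against the SQ bound of $2^{r^{\Omega(1)}}$, and it is not practical as it stands. Third, Algorithm 2 tests linear dependence exactly, and so relies on the data having exactly low rank, as in the model of HLM. We have not proved a version for approximately low rank data.

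## References

1. L. Babai and P. Frankl. *Linear Algebra Methods in Combinatorics*. Manuscript, 1992.
2. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.
3. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
4. E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
5. I. Diakonikolas, D. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS, 2021.
6. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
7. A. Globerson and S. Roweis. Nightmare at test time: robust learning by feature deletion. ICML, 2006.
8. M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. COLT, 2014.
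9. E. Hazan. *Introduction to Online Convex Optimization*. 2016.
10. E. Hazan, R. Livni and Y. Mansour. Classification with low rank and missing data. ICML, 2015. arXiv:1501.03273.
11. M. Karchmer and A. Wigderson. On span programs. Structure in Complexity Theory, 1993.
12. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
13. Y. Kou, Y. Wang and R. Meka. Learning with erasures. arXiv:2612.39885.
14. M. Le Morvan, J. Josse, T. Moreau, E. Scornet and G. Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. NeurIPS, 2020.
15. L. Li, M. Littman and T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.
16. G. Liu, Q. Liu, X.-T. Yuan and M. Wang. Matrix completion with deterministic sampling: theories and methods. arXiv:1805.02313.
17. R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 1996.
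18. D. Pimentel-Alarcón, N. Boston and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596.
19. D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
21. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.
22. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
23. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proofs of theorems and lemmas from main text

### A.1 Technical Claims

We use four published results.

**Claim 1** ([23]; [9, Theorem 3.1]). Projected online gradient descent on a convex set of diameter $\Delta$, with subgradients of norm at most $\Lambda$, has regret at most $\frac32\Lambda\Delta\sqrt T$ after any number $T$ of rounds.

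**Claim 2** (Matrix Chernoff [20]). Let $X$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$, and let $\delta\in(0,1)$. If $\mathbb EX\succeq\nu I$, then $X\succeq(1-\delta)\nu I$ except with probability $re^{-\delta^2\nu/(2R)}$. If $\mathbb EX=I$, then $X\preceq(1+\delta)I$ except with probability $re^{-\delta^2/(3R)}$.

**Claim 3** ([22]; [6]). A list of $M\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables realizes at most $(8e\Delta M/p)^p$ sign patterns in $\{-,0,+\}^M$.

**Claim 4** ([2, Chapter 13]). For such a list, with $\Delta\ge2$, one can compute all realizable sign patterns, and a real algebraic point realizing each, in $(M\Delta)^{O(p)}$ operations.

### A.2 Proof of Lemma 1

If $x$ is in the domain, then $g=P_Jx$ shows that $x_o$ is covered. Conversely, suppose $g\in F$ agrees with $x$ on $J\cap o$, and write $g=P_Jv$ with $v\in E$. The vector $v-x\in E$ vanishes on the regular set $J\cap o$. Hence $v=x$ and $g=P_Jx$. ∎

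### A.3 Proof of Lemma 2

For $v\in E$, averaging the overlap condition over $H$ gives
$$\mu^2\|v\|^2\le\frac1{|H|}\sum_{t\in H}\|P_{o\cap o^t}v\|^2=\sum_{i\in o}\frac{|H_i|}{|H|}v_i^2\le\|P_{I\cap o}v\|^2+\eta\|v\|^2.$$
Since $\mu^2=2\eta$, the lemma follows. ∎

### A.4 Proof of Lemma 3

Let $\kappa=\dim(\ker P_S\cap\operatorname{span}\{x^t:t\in G\})$. Both $\kappa$ and $\operatorname{rk}(G)$ start at most $r$. Neither increases, because $G$ only shrinks and $S$ only grows.

Step (a) strictly shrinks the image of $\operatorname{span}\{x^t:t\in G\}$ under $P_S$, so it decreases $\operatorname{rk}(G)$. When step (b) applies, some linear combination $v$ of $\{x^t:t\in G_i\}$ has $P_Sv=0$ and $v_i\ne0$. Adding $i$ to $S$ removes $v$ from the kernel, so $\kappa$ decreases.

Thus each step occurs at most $r$ times, and in particular $|S|\le r$. Every step keeps at least a $\theta$ fraction of $G$, so at least a fraction $\theta^{2r}=\alpha$ remains. ∎

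### A.5 Proof of Lemma 4

Let $G,S,\Phi,J,B$ have their final values. Since step (a) does not apply,
$$\text{every }H\subseteq G\text{ with }|H|\ge\theta|G|\text{ satisfies }\operatorname{span}\{\phi_t:t\in H\}=\Phi. \tag{3}$$

*A subgroup on which the model is correct.* Start with $H=G$. While some $H'\subseteq H$ has $|H'|\ge\eta|H|$ and $\operatorname{rk}(H')<\operatorname{rk}(H)$, replace $H$ by $H'$. This happens at most $r$ times, so at the end $|H|\ge\eta^r|G|$. Put
$$Z=\operatorname{span}\{x^t:t\in H\}\subseteq E,\qquad I=\{i:|H_i|\ge\eta|H|\}.$$
By (3), $P_SZ=\Phi$. Each $i\in I$ has $|G_i|\ge\eta^{r+1}|G|=\theta|G|$, so $I\subseteq J$.

Fix $i\in I$. The linear functional $v\mapsto v_i-b_i(P_Sv)$ on $Z$ vanishes at $x^t$ for every $t\in H_i$. By the choice of $H$, these vectors span $Z$. Therefore
$$v_i=b_i(P_Sv)\qquad\text{for all }v\in Z,\ i\in I. \tag{4}$$
If $v\in Z$ and $P_Sv=0$, then $v$ vanishes on $I$ by (4), and so $v=0$ by Lemma 2. Thus $P_S:Z\to\Phi$ is a bijection. Let $A:\Phi\to Z$ be its inverse.

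*All examples in $G$.* Let $t\in G$ and $i\in I\cap o^t$. The definition of $b_i$ gives $x_i^t=b_i(\phi_t)$, and (4) gives $(A\phi_t)_i=b_i(\phi_t)$. So $x^t-A\phi_t\in E$ vanishes on $I\cap o^t$, and Lemma 2 yields
$$x^t=A\phi_t\qquad\text{for all }t\in G. \tag{5}$$

*All attributes in $J$.* Let $i\in J$. By (5), the functionals $b_i$ and $\phi\mapsto(A\phi)_i$ agree on $\{\phi_t:t\in G_i\}$, and this set spans $\Phi$ by (3). Hence $B=P_JA$, and $B\Phi=P_JZ\subseteq P_JE$.

For every $o\in\mathcal O$, the set $J\cap o$ contains $I\cap o$ and is therefore $\sqrt\eta$-regular. So the chart is valid. By (5), its domain contains $x^t$ for all $t\in G$. ∎

### A.6 Proof of Theorem 2

Every chart in the list is valid by Lemma 4. This gives item 1, and item 2 follows from Lemma 1.

Suppose the algorithm has abstained $n$ times, on examples whose true vectors are $v_1,\ldots,v_n$. Put $q=1+\lfloor(\ln n)/\alpha\rfloor$. By Lemma 3, each execution of step 2 calls Algorithm 2 at most $q$ times, since $n(1-\alpha)^q<1$.

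Fix $j\ge2$. Abstention $j-1$ appended at most $q$ charts, and their domains together contain $v_1,\ldots,v_{j-1}$. By Lemma 1, none of these domains contains $v_j$. For each domain choose a linear functional on $E$ that vanishes on it but not at $v_j$, and let $p_j$ be the product of these functionals. Put $p_1=1$.

Then $p_j(v_j)\ne0$, and $p_j(v_l)=0$ for $l<j$. So $p_1,\ldots,p_n$ are linearly independent polynomials of degree at most $q$ in at most $r$ variables. The inequality $\ln n\le2r(n^{1/(2r)}-1)$ gives $q+1\le(2+\ln n)/\alpha\le(2r/\alpha)n^{1/(2r)}$. Consequently
$$n\le(q+1)^r\le(2r/\alpha)^r\sqrt n.$$
Hence $n\le(2r/\alpha)^{2r}=\sqrt\Gamma$, which is item 3. It follows that $q\le(2r/\alpha)^2\le\sqrt\Gamma$, so the list has at most $nq\le\Gamma$ charts.

It remains to bound the time. Testing whether a chart covers an example means solving at most $d$ linear equations in at most $r$ unknowns. In step (a) it suffices to try the hyperplanes of $\Phi$ spanned by vectors $\phi_t$, and there are at most $n^r$ of them. Step (b) solves at most $d$ systems of size at most $n\times r$. With Lemma 3, this gives $\Gamma^{O(r)}d$ operations per round. ∎

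### A.7 Proof of Theorem 3

Every $o^t$ is $\mu$-regular, so $\|x^t\|\le1/\mu$. By item 1 of Theorem 2, for each $j$ there is a linear map $A_j$ with $\|A_j\|\le\sqrt2/\mu$ and $A_jP_{J_j}v=v$ for all $v\in E$. Let $T_j$ be the number of rounds assigned to chart $j$.

For part 1, run gradient descent for chart $j$ on the ball of radius $\sqrt2/\mu$, starting at $0$, with features $P_{J_j}x^t$. If $\|w\|\le1$, this ball contains $A_j^\top w$, whose prediction is $w\cdot x^t$. By Claim 1, the regret on chart $j$ is at most $3\sqrt2L\mu^{-2}\sqrt{T_j}$, and $\sum_j\sqrt{T_j}\le\sqrt{\Gamma T}$.

On an abstention we predict $0$, which adds at most $L/\mu$ to the regret. There are at most $\min(T,\sqrt\Gamma)\le\sqrt{\Gamma T}$ abstentions. Since $3\sqrt2+1<6$, part 1 follows.

For part 2, we have $h(x^t)=(h\circ A_j)(P_{J_j}x^t)$. The regret on chart $j$ is therefore at most $R(T_j)$. Adding empty charts if necessary, and crediting the abstention rounds to no chart, concavity gives $\sum_jR(T_j)\le\Gamma R(T/\Gamma)$; here we use that a nonnegative concave function on $[0,\infty)$ is nondecreasing. Each abstention adds at most $1$. ∎

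### A.8 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $\mathcal O$ be the family of all $\lambda$-regular sets, and run the algorithm of Theorem 3, part 1, on the sample. Let $h_t$ be the prediction rule in force before example $t$, and output $h=\frac1m\sum_th_t$. Example $t$ is independent of $h_t$. By convexity, the expected excess risk of $h$ is at most the expected regret divided by $m$, which is at most $\epsilon$.

By Lemma 1, the first covering chart and the imputed vector depend only on $x$, and not on $o\in\mathcal O$. The same is then true of $h$. Charts are only ever appended, so $h$ is evaluated by finding the first covering chart and applying its averaged weight vector.

For the converse, let $s\in\{\pm1\}$ be unknown and let $E$ be spanned by $(1,s)$. Let $y$ be a uniform sign and $x=(y,sy)$. Both $\{1\}$ and $\{2\}$ are $(1/\sqrt2)$-regular, and $w=(1,0)$ has hinge loss zero. Train with $o=\{1\}$ and test with $o=\{2\}$. The training data do not depend on $s$. Averaged over $s$, the test label is therefore independent of everything the learner sees, and the expected hinge loss is at least $1$. ∎

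*Corollary 2.* Run Algorithm 1 on the rows. The final list covers every row. Choose a basis for each $F_j$, and let $v_1,\ldots,v_p\in E$, with $p\le r\Gamma$, be the unknown vectors that project to these basis vectors. By Lemma 1 we can compute vectors $c_t\in\mathbb R^p$ with $x^t=\sum_lc_{tl}v_l$.

Given $Z\in\mathbb R^{p\times r}$, call column $i$ *solvable* if some $u_i\in\mathbb R^r$ satisfies $c_t^\top Zu_i=x_i^t$ for all $t$ with $i\in o^t$. If every column is solvable, then $(c_t^\top Zu_i)_{t,i}$ is a completion of rank at most $r$. Such a $Z$ exists: take as its rows the coordinates of $v_1,\ldots,v_p$ in a basis of $E$.

For each $i$, keep a maximal set of equations whose vectors $c_t$ are independent. The other equations follow from these, because $x_i^t$ is a linear function of $c_t$. Solvability is now determined by which minors of an augmented matrix with at most $p$ rows vanish. For fixed $r$ and $\mu$, these minors form $O(d)$ polynomials of bounded degree in a bounded number of variables. Claim 4 finds a suitable $Z$, with real algebraic entries, in polynomial time. ∎

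### A.9 Proof of Lemma 5

*The true data solve (2).* Let the columns of $U$ be an orthonormal basis of $E$. Put $z_t^*=U^\top x^t$ and $Q_\pi^*=U^\top P_{(\pi)}U$, where $P_{(\pi)}$ projects onto the attributes of type $\pi$. If $\dim E<r$, pad these with zeros, and add to $Q^*_{[n]}$ the identity on the extra coordinates. This solves (2), and $w\cdot x^t=(U^\top w)\cdot z_t^*$, which proves the first assertion.

Every solution of (2) satisfies $\lambda^2\|z_t\|^2\le\sum_{\pi\ni t}Y_\pi(t,t)=\|P_{o^t}x^t\|^2\le1$. So $\mathcal V\subseteq[-\sqrt2,\sqrt2]^n$.

*Any solution can be decoded from the true one.* Let $(Q_\pi,z_t)$ solve (2). The families $(Q_\pi^{1/2}z_t)_{t\in\pi}$ and $((Q^*_\pi)^{1/2}z^*_t)_{t\in\pi}$ have the same Gram matrix. Hence there is an orthogonal matrix $O_\pi$ with
$$Q_\pi^{1/2}z_t=O_\pi(Q^*_\pi)^{1/2}z_t^*\qquad(t\in\pi).$$
List the rows of all the matrices $Q_\pi^{1/2}$ as vectors $a_i$, and the corresponding rows of $O_\pi(Q_\pi^*)^{1/2}$ as $b_i$. Then
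$$\sum_ia_ia_i^\top=I,\qquad\sum_{i:\ a_i\cdot z_t=b_i\cdot z_t^*}a_ia_i^\top\succeq\left(\tfrac12+\gamma\right)I\quad\text{for every }t.$$

Draw $s=\lceil16r\gamma^{-2}\ln(4nr)\rceil$ indices independently, choosing $i$ with probability $\|a_i\|^2/r$. Multiply each chosen pair $(a_i,b_i)$ by $\sqrt{r/s}/\|a_i\|$. This preserves the expectation of each of the $n+1$ sums above, and every summand now has norm at most $r/s$.

Apply Claim 2 to these sums with $\delta=\gamma/2$. The total failure probability is at most $(n+1)re^{-\gamma^2s/(16r)}<1$. Since $\gamma\le1/2$, we have $(1-\frac\gamma2)(\frac12+\gamma)\ge\frac{1+\gamma}2$. So there are $s$ pairs, which we again call $(a_i,b_i)$, with
$$\sum_{i\le s}a_ia_i^\top\preceq\left(1+\tfrac\gamma2\right)I,\qquad\sum_{i\le s:\ a_i\cdot z_t=b_i\cdot z_t^*}a_ia_i^\top\succeq\tfrac{1+\gamma}2I\quad\text{for every }t. \tag{6}$$

Call $W\subseteq[s]$ a *majority* if $\sum_{i\in W}a_ia_i^\top-\sum_{i\notin W}a_ia_i^\top$ is positive definite. If $W$ and $W'$ are majorities and $u\ne0$, each carries more than half of $\sum_i(a_i\cdot u)^2$. So some $i\in W\cap W'$ has $a_i\cdot u\ne0$. In other words, the vectors $a_i$ with $i\in W\cap W'$ span $\mathbb R^r$.

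For $z\in\mathbb R^r$ let $W_t(z)=\{i\le s:a_i\cdot z=b_i\cdot z_t^*\}$. By (6), $W_t(z_t)$ is a majority. If $W_t(z)$ is also a majority, then $z-z_t$ is orthogonal to a spanning set, so $z=z_t$. Thus $z_t$ is the unique vector $z$ for which $W_t(z)$ is a majority.

*Counting.* Regard the vectors $z_t^*$ as constants, and $a_1,b_1,\ldots,a_s,b_s,w$ as $p=(2s+1)r$ real variables. For $I\subseteq[s]$ of size $r$, let $\Delta_I=\det(a_i)_{i\in I}$. When $\Delta_I\ne0$, let $z_{t,I}$ be the solution of the equations $a_i\cdot z=b_i\cdot z_t^*$ for $i\in I$. By Cramer's rule, each of the following is a polynomial of degree at most $2r$:

- the determinants $\Delta_I$;
- $\Delta_I\,(a_i\cdot z_{t,I}-b_i\cdot z_t^*)$, for all $t,I,i$;
- $\Delta_I\,(w\cdot z_{t,I}-g)$, for all $t,I$ and all multiples $g$ of $\epsilon$ in $[-2,2]$;
- the leading principal minors of the $2^s$ matrices that define majorities.

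The signs of these polynomials determine each set $W_t(z_{t,I})$, and whether it is a majority. A majority contains a basis, so $z_t$ is one of the vectors $z_{t,I}$, and by uniqueness the signs identify which one. They then determine the rounded value of $w\cdot z_t$.

Hence $|\mathcal V_\epsilon|$ is at most the number of sign patterns. The logarithm of the number of polynomials is $O(s+r\log s+\log(n/\epsilon))=O(s+\log(1/\epsilon))$. By Claim 3,
$$\log|\mathcal V_\epsilon|=O\big(sr(s+\log(1/\epsilon))\big)=O\big(r^3\gamma^{-4}\log^2(nr/\epsilon)\big).\qquad∎$$

### A.10 Proof of Theorem 1, part 1

Rescale so that $L=1$. Subtracting $\ell(0,y)$ from the loss does not change the excess risk, so we may assume $|\ell(u,y)|\le|u|$. Put $\mu^2=2\gamma$.

If $\log(1/\epsilon)\ge\Gamma$, use Corollary 1. It needs $\lceil9\Gamma/(\gamma^2\epsilon^2)\rceil=O(\gamma^{-2}\epsilon^{-2}\log(1/\epsilon))$ examples, which is within the stated bound.

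Otherwise take $2m-1$ examples and put $n=2m$. The first $m$ examples occupy positions $1,\ldots,m$. The test example is placed at a uniformly random position among the last $m$, and the remaining examples fill the other positions. Compute $\mathcal V_{\epsilon/2}$, which does not use labels. Choose a vector $\hat v$ in it that minimizes the loss on the first $m$ positions, breaking ties lexicographically. Predict the coordinate of $\hat v$ at the test position.

The $n$ examples are i.i.d. and independent of the test position. So the expected test loss equals the expected average loss of $\hat v$ on the last $m$ positions.

Permuting the examples permutes the coordinates of $\mathcal V_{\epsilon/2}$ in the same way. We may therefore symmetrize by swapping each pair of positions $t,m+t$ independently with probability $1/2$. All losses are bounded by $2$. Hoeffding's maximal inequality and Lemma 5 give
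$$\mathbb E\max_{v\in\mathcal V_{\epsilon/2}}\frac1m\sum_{t\le m}\big(\ell(v_{m+t},y_{m+t})-\ell(v_t,y_t)\big)=O\left(\sqrt{\frac{r^3\log^2(mr/\epsilon)}{\gamma^4m}}\right).$$
For $m$ of the stated order, this is at most $\epsilon/2$. By Lemma 5, the average loss of $\hat v$ on the first $m$ positions exceeds that of the optimal $w$ by at most $\epsilon/2$. So the algorithm learns to accuracy $\epsilon$.

The numbers $Y_\pi(t,t')$ take $O((d+2^n)n^2)$ operations to compute. Membership of a grid vector in $\mathcal V_{\epsilon/2}$ is then a system of polynomial equations and inequalities whose size does not depend on $d$, and Claim 4 decides it. In the present case $1/\epsilon$ and $n$ are bounded by functions of $r$ and $\lambda$. The total time is therefore at most $f(r,\lambda)d$. ∎

### A.11 Proof of Lemma 6

*The examples.* There is one attribute for each $A\subseteq[n]$ with $|A|<c$, with unit vector $e_A$. For each $C\subseteq[n]$ with $|C|=c$ there is also a block of attributes $(C,p)$, indexed by $p\in\{\pm1\}^C$. The set $o(a)$ omits the attribute $(C,a_C)$ from each block, and nothing else.

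For a $c$-element set $C\subseteq K$, let $C^<=\{l\in K:l<\min C\}$. Number the elements of $K$ from $1$ to $k$ in increasing order, and let $\omega_C$ be $\tau$ raised to the sum of the numbers assigned to the elements of $C$. Define $x(a)=\tilde x(a)/\sqrt{n_0}$, where
$$\tilde x(a)_A=\chi_A(a),\qquad\tilde x(a)_{(C,p)}=\begin{cases}2^{c/2}\,\omega_C\,\chi_{C^<}(a)&\text{if }C\subseteq K\text{ and }p=a_C,\\0&\text{otherwise.}\end{cases}$$
Every observed block entry is zero. This gives item 3 and $\|P_{o(a)}x(a)\|=1$.

*The subspace.* Block $C$ has the orthonormal basis $e_{C,A}(p)=2^{-c/2}\chi_A(p)$, for $A\subseteq C$. Let $\mathcal Y$ consist of the subsets of $[n]$ of size less than $c$, together with the sets $C^<\cup C$ for $c$-element sets $C\subseteq K$. Then $|\mathcal Y|=r$.

Every set $C^<\cup A$ with $A\subsetneq C$ lies in $\mathcal Y$. Indeed, suppose it has at least $c$ elements, and let $C'$ consist of its $c$ largest. Since $|A|<c$, we have $\min C'\in C^<$, and the set equals $C'^<\cup C'$.

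We may therefore define, for $z\in\mathbb R^{\mathcal Y}$,
$$v(z)=\sum_{|A|<c}z_Ae_A+\sum_{C\subseteq K,\ |C|=c}\omega_C\sum_{A\subseteq C}z_{C^<\cup A}\,e_{C,A}.$$
Let $E$ be the image of this map. The identity $\mathbf 1[p=a_C]=2^{-c}\sum_{A\subseteq C}\chi_A(a)\chi_A(p)$ shows that $\tilde x(a)=v(z)$ for $z_Y=\chi_Y(a)$. So $x(a)\in E$.

Let $C$ consist of the $c$ largest elements of $K$, and put $w=e_{C,C}$. Then $w\cdot x(a)=\rho\chi_K(a)$ with $\rho=\omega_C/\sqrt{n_0}\ge\tau^{ck}/\sqrt{n_0}$. This is item 2.

*Regularity.* Write $v(z)=v'+v''$, where $v''$ collects the block terms with $A\ne C$. The two parts are orthogonal, and
$$\|v'\|^2=\sum_{|A|<c}z_A^2+\sum_C\omega_C^2z_{C^<\cup C}^2,\qquad\|v''\|^2=\sum_C\sum_{A\subsetneq C}\omega_C^2z^2_{C^<\cup A}.$$
Put $\beta^2=(1-\tau^2)^{-c}-1$. This is the sum of $\tau^{2(m_1+\cdots+m_c)}$ over all nonzero vectors $(m_1,\ldots,m_c)$ of nonnegative integers. We show that $\|v''\|\le\beta\|v'\|$ by comparing the coefficients of each $z_Y^2$. Note that $C$ and $Y$ together determine $A$.

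If $|Y|<c$, the coefficient in $\|v''\|^2$ is at most $\sum_C\omega_C^2\le\beta^2$.

Now let $Y=C'^<\cup C'$, and suppose $Y=C^<\cup A$ with $A\subsetneq C$. Then $Y\subsetneq C^<\cup C$. So $C\ne C'$, and for each $j$ the $j$-th largest element of $C$ is at least the $j$-th largest element of $C'$. The differences between their numbers form a nonzero vector $(m_1,\ldots,m_c)$ of nonnegative integers. This vector determines $C$, and $\omega_C=\tau^{m_1+\cdots+m_c}\omega_{C'}$. The coefficient of $z_Y^2$ in $\|v''\|^2$ is therefore at most $\beta^2\omega_{C'}^2$, as required.

Within a block, all entries of $v'$ have the same magnitude, and one of the $2^c$ entries is missing. Hence, for $v=v(z)$,
$$\|v-P_{o(a)}v\|\le2^{-c/2}\|v'\|+\|v''\|\le(2^{-c/2}+\beta)\|v\|.$$
Since $\lambda^2<1-2^{-c}$, we can choose $\tau$ so small that $(2^{-c/2}+\beta)^2\le1-\lambda^2$. Then $o(a)$ is $\lambda$-regular. ∎

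### A.12 Proofs of Theorem 1, part 2, and Theorem 4

In Lemma 6, draw $a$ uniformly. Let $y=\chi_K(a)$ with probability $3/4$, and $y=-\chi_K(a)$ otherwise. Put
$$\epsilon=\frac{\tau^{ck}}{4\sqrt{n_0}},\qquad M=\binom nk.$$

By item 3 of the lemma, a predictor $h$ is a function of $a$. Clipping it to $[-1,1]$ does not increase its hinge loss. After clipping, its risk is $1-\hat h(K)/2$, where $\hat h(K)=\mathbb E_a\,h(a)\chi_K(a)$. The risk of $w$ is $1-\rho/2\le1-2\epsilon$. A learner with accuracy $\epsilon$ must therefore satisfy
$$\mathbb E\,\hat h(K)\ge2\epsilon\qquad\text{for every }K. \tag{7}$$
On the other hand, for any fixed $h$, Parseval's identity bounds the average of $|\hat h(K)|$ over $K$ by $M^{-1/2}$.

*Sample size.* The likelihood ratio between $m$ of these examples and $m$ examples with uniformly random labels is at most $(3/2)^m$. With random labels, $h$ is independent of $K$. Averaging (7) over $K$ gives $2\epsilon\le(3/2)^mM^{-1/2}$. For $\lambda^2<1/2$, take $c=k=1$. Then $r=2$, $d=2n+1$, $\epsilon=\tau/4$ and $M=n$, so $m=\Omega(\log d)$. Here and below, an even $d$ is handled by adding an attribute that is always zero.

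*Statistical queries.* Write a query as $\psi_0(a)+y\psi_1(a)$, where $|\psi_1|\le1$. Its expectation is $\mathbb E\psi_0+\hat\psi_1(K)/2$. Let the oracle answer $\mathbb E\psi_0$ whenever this is within the tolerance $\xi$. By Parseval's identity, that answer is outside the tolerance for at most $1/\xi^2$ sets $K$.

Once the algorithm's coins are fixed, its output is thus the same for all but $q/\xi^2$ sets $K$. Averaging (7) over $K$ gives $2\epsilon\le q/(\xi^2M)+M^{-1/2}$. Therefore
$$q/\xi^2\ge\epsilon M\qquad\text{whenever }M\ge\epsilon^{-2}. \tag{8}$$

For Theorem 1, take $c=1$, $k=r-1$, $n=\lfloor(d-1)/2\rfloor$ and $C=256/\tau^2$. Then $\epsilon=\tau^{r-1}/4$. The condition $d\ge Cr^2$ gives $n/k\ge\sqrt{Cd}/4=4\sqrt d/\tau$, and so $M\ge(4\sqrt d/\tau)^k$. This is at least $\epsilon^{-2}$, and (8) gives a cost of at least $d^{k/2}$. The proof of Theorem 1 is complete.

For part 1 of Theorem 4, fix $c$ with $\lambda^2<1-2^{-c}$ and take $n=k^2$. Then $r$ and $d$ are $O(k^{2c})$, while $1/\epsilon=2^{O(k)}$ and $M\ge k^k$. For large $k$, (8) gives $f(r)\ge k^k2^{-O(k)}\ge2^k$.

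*General algorithms.* Given an instance of the noisy parity problem, convert its pairs into incomplete examples by item 3 of Lemma 6, and run the learner. Draw a fresh pair $(a,y)$ and accept with probability $(1+y\,h(a))/2$, where $h$ is clipped. If the learner or the predictor exceeds its time bound, use the value $0$.

With random labels, the acceptance probability is $1/2$. With parity labels it is at least $1/2+\epsilon/2$, by (7). So $O(1/\epsilon^2)$ independent repetitions distinguish the two cases.

For fixed $c$ we have $d=O(n^c)$ and $1/\epsilon\le2^{O(k)}n^c$. A learner with time $(d/\epsilon)^{O(1)}$ would therefore solve the problem in time $2^{O(k)}n^{O(1)}$. For $\lambda^2<1/2$ we may take $c=1$, and then $r$ and $\epsilon$ depend only on $k$. A learner with time $f(r,\epsilon)d^{O(1)}$ would solve the problem in time $g(k)n^{O(1)}$. Both contradict the assumption, which proves part 2 of Theorem 4. ∎
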